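# NEARLY OPTIMAL FLOWS IN NETWORKS WITH MULTIPLE COMMODITIES

Claude

*Autonomous unpublished manuscript*

A flow is $\alpha$-sink-optimal if, for every $k$, its $k$ poorest sinks receive at least $1/\alpha$ of what any flow gives to its own $k$ poorest. With one commodity, $\alpha=1$ is attainable. With many commodities, on routes having at most $D$ arcs of finite capacity, the best factor that can be guaranteed is shown to be exactly $\inf_{\xi>0}(1+D/\xi)\ln(1+\xi)$. With $q$ single-source commodities and unrestricted routes, it is $(1+o(1))\ln q$ in undirected networks and $q$ in directed ones. The proofs rest on an exact formula for general convex feasible regions. Algorithms and an $O(\log D)$ bound for unsplittable flows are given.

## 1. Introduction

In their book on data networks, Bertsekas and Gallager [2] share capacity by maximizing the sorted vector of rates lexicographically. For a single commodity this rule is fully justified. Megiddo [18] proved that the resulting flow is maximal. In fact it maximizes, for every $k$ at once, the total received by the $k$ poorest sinks (see also [5, 9]). It is therefore best for every nondecreasing, symmetric, concave measure of welfare.

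With several commodities, however, the rule can be very wasteful. Take a path of $D$ unit arcs, with one user on each arc and $N$ users on the whole path. The maximal total flow is $D$, while the total of the lexicographic optimum tends to $1$ as $N\to\infty$. Proportional fairness [13] has the same defect.

One is led to ask for a flow that is within a factor $\alpha$ of the best for every $k$. Approximations of this kind were studied in [3, 11, 14, 15]. The general bound, due to Goel and Meyerson [11], is logarithmic in the ratio of the largest feasible average rate to the largest feasible minimum rate. That ratio grows with the number of users and with the spread of the capacities, and it is unbounded even where Megiddo's theorem gives $\alpha=1$.

In this paper we express the best factor through Megiddo's characteristic function (Theorem 4.2). We then show that it is at most

$$\alpha_D=\inf_{\xi>0}\Big(1+\frac D\xi\Big)\ln(1+\xi)=\ln D+\ln\ln D+1+o(1) \tag{1.1}$$

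whenever one unit of flow can be accommodated by displacing at most $D$ units. Here $\alpha_1=1$, $\alpha_2=2$, $\alpha_3<2.75$ and $\alpha_{100}<7.46$. The resulting worst-case factors are as follows. They hold for arbitrary capacities and any number of sinks.

| Networks | Worst-case factor |
|---|---|
| At most $D$ arcs of finite capacity per route | exactly $\alpha_D$ |
| The same, for sources and sinks together ($D\ge2$) | exactly $2\alpha_D$ |
| The same depth, each sink using one route only ($D\ge2$) | $\Theta(\log D)$ |
| Undirected, $q$ single-source commodities, any routes | $(1+o(1))\ln q$ |
| Directed, $q$ single-source commodities, any routes | exactly $q$ |
| One commodity, every path delivering at least $1/\kappa$ of its input | $(1+o(1))\ln\kappa$ |

In the third line the comparison is with flows that obey the same restriction.

The number $\alpha_D$ has occurred in statistics, as the constant of Vovk and Wang [22] for the harmonic mean of $D$ p-values. Our lower bound, like theirs, rests on complete mixability [23]. Related lower bounds for online matching are known for $D=2$ [10] and, asymptotically, for large $D$ [21]. Other borrowed ideas are credited where they are used.

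## 2. Definitions

A *network* consists of a finite directed or undirected graph, a capacity $c(a)\in(0,\infty]$ for every arc $a$, disjoint sets $S$ and $T$ of *sources* and *sinks*, and a set $R$ of *routes*. Each route is a simple path from a source to a sink. Arcs of finite capacity are called *links*, and every route is assumed to contain one. The *depth* is the largest number of links on a route.

A *flow* is a vector $f\in\mathbb R_+^R$ such that

$$\sum_{r\ni a}f_r\le c(a)\quad\text{for every arc } a. \tag{2.1}$$

The set of flows is $\mathcal F$. The vectors of amounts received by the sinks and sent by the sources are $T(f)$ and $S(f)$.

The network has *one commodity* if all paths from $S$ to $T$ are routes. It has *$q$ single-source commodities* if $|S|=q$, every sink is assigned to one source, and the routes are all the paths to the sinks from their assigned sources.

A *region* on a finite set $E$ is a nonempty compact convex set $P\subset\mathbb R_+^E$ such that $0\le y\le x\in P$ implies $y\in P$. We write $x(A)=\sum_{e\in A}x_e$ and $|x|=x(E)$. The set $\mathcal F$ is a region, and so is the *sink region* $T(\mathcal F)$. A region is a *polymatroid* [6] if, for every $y\ge0$, all of its maximal points below $y$ have the same sum.

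Let $n=|E|$. Let $L_k(x)$ be the sum of the $k$ smallest components of $x$, and let $M_\lambda(x)=\sum_e\min(x_e,\lambda)$. Then

$$M_\lambda(x)=\min_{0\le k\le n}\{L_k(x)+(n-k)\lambda\},\qquad L_k(x)=\max_{\lambda\ge0}\{M_\lambda(x)-(n-k)\lambda\}. \tag{2.2}$$

We say that $x$ *dominates* $y$ if $L_k(x)\ge L_k(y)$ for all $k$. By (2.2), this is equivalent to $M_\lambda(x)\ge M_\lambda(y)$ for all $\lambda\ge0$.

**Definition 2.1.** (i) A point $x\in P$ is *$\alpha$-optimal* if $\alpha x$ dominates every point of $P$.

(ii) A flow $f$ is *$\alpha$-sink-optimal* if $T(f)$ is $\alpha$-optimal in $T(\mathcal F)$, and similarly for the sources. It is *$\alpha$-optimal* if it has both properties.

**Remark 2.2.** If $\alpha x$ dominates $y$, then $\alpha x$ is componentwise at least some convex combination of permutations of $y$ [17]. For $\alpha\ge1$ it follows that $W(x)\ge W(y)/\alpha$ for every nondecreasing symmetric concave $W$ with $W(0)\ge0$. Thus an $\alpha$-optimal point approximates the minimum, the sum, the geometric mean and all other such criteria at once.

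**Definition 2.3.** The *characteristic function* of a region $P$ is $v(A)=\max\{x(A):x\in P\}$. For $w\in\mathbb R_+^E$ put

$$h(w)=\max_{x\in P}w\cdot x,\qquad \hat v(w)=\int_0^\infty v(\{e:w_e\ge s\})\,ds. \tag{2.3}$$

Let $\beta(P)$ be the least $\beta\ge1$ such that $\hat v(w)\le\beta h(w)$ for all $w\ge0$. A subscript identifies the region when necessary.

**Definition 2.4.** A set $P\subset\mathbb R_+^E$ has *exchange rate* $D\ge1$ if for all $x,y\in P$ there is a vector $z$ with

$$0\le z\le y,\qquad x+z\in P,\qquad |z|\ge|y|-D|x|. \tag{2.4}$$

**Definition 2.5.** A *replication* of $P$ is obtained by replacing each $e\in E$ by $n_e\ge1$ copies. A nonnegative vector on the copies is feasible if its totals, one for each $e$, form a point of $P$.

Replicating a sink region amounts to placing several sinks where there was one.

**Lemma 2.6.** *We have $\alpha_D\ge\ln(1+D)$, and $\alpha_D=D$ for $1\le D\le2$. For $D>2$ the infimum in (1.1) is attained at some $\xi\ge D-2$ satisfying*

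$$\ln(1+\xi)=\frac{\xi(\xi+D)}{D(1+\xi)}. \tag{2.5}$$

*The asymptotic formula in (1.1) holds as $D\to\infty$.*

**Proof.** Let $g(\xi)=(1+D/\xi)\ln(1+\xi)$. The inequality $g(\xi)\ge\ln(1+D)$ is clear for $\xi\ge D$. For $\xi\le D$ it holds because $\ln(1+\xi)/\xi$ decreases.

Near zero, $g(\xi)=D+(1-D/2)\xi+O(\xi^2)$. The inequality $\ln(1+\xi)\ge2\xi/(2+\xi)$ gives $g\ge D$ when $D\le2$.

When $D>2$, the function has a minimum at some $\xi>0$, and $g'(\xi)=0$ is (2.5). The same inequality, applied to (2.5), gives $\xi\ge D-2$. By (2.5) again, $\xi/D\ge\frac12\ln(D-1)\to\infty$. Hence $\xi/D\sim\ln(1+\xi)\sim\ln D$, and (1.1) follows. ∎

## 3. On the exchange rate and the characteristic function

We first compute some exchange rates, and then show that the exchange rate controls $\beta$.

**Lemma 3.1.** (i) *Every polymatroid has exchange rate $1$.*

(ii) *Let $P_i$ be polymatroids on sets $E_i\subset E$, where every element lies in at least one and at most $D$ of the $E_i$. Then $\{x: x|_{E_i}\in P_i\text{ for all }i\}$ has exchange rate $D$.*

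(iii) *The exchange rate is preserved by taking convex hulls, and by summing coordinates over the classes of a partition.*

**Proof.** (i) Extend $x$ to a maximal point $x+z$ below $x+y$. Since $y$ is also below $x+y$, we have $|x+z|\ge|y|$.

(ii) Apply (i) on each $E_i$, and let $z$ be the componentwise minimum of the resulting vectors. Then $|y-z|\le\sum_i x(E_i)\le D|x|$.

(iii) For convex hulls, write $x$ and $y$ as expectations of random points of the original set and average (2.4). For sums, apply (2.4) to preimages of $x$ and $y$. ∎

The constraint of one link defines a polymatroid on the routes through it. Hence, in a network of depth at most $D$, the regions $\mathcal F$, $T(\mathcal F)$ and $S(\mathcal F)$ have exchange rate $D$. So does the convex hull of the integral flows, since one unit on a route is accommodated by removing at most one unit at each of its links.

Long routes need not make the exchange rate large. The following criterion takes rerouting into account. Operations on vectors are componentwise.

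**Lemma 3.2.** *A region has exchange rate $D$ if, for all $w\ge0$,*

$$h(w)\ge h(\min(w,1))+h((w-D)^+). \tag{3.1}$$

**Proof.** A nonnegative vector $u$ lies in $P$ if and only if $w\cdot u\le h(w)$ for all $w\ge0$. By the minimax theorem, the largest $|z|$ with $0\le z\le y$ and $x+z\in P$ is therefore

$$\inf_{w\ge0}\ \max_{0\le z\le y}\{|z|+h(w)-w\cdot(x+z)\}=\inf_{w\ge0}\{h(w)-w\cdot x+(1-w)^+\cdot y\}. \tag{3.2}$$

By (3.1), $h(w)\ge\min(w,1)\cdot y+w\cdot x-D|x|$. Thus (3.2) is at least $|y|-D|x|$. ∎

**Lemma 3.3.** *The sink region of an undirected network with $q$ single-source commodities has exchange rate $2q-1$.*

**Proof.** By linear programming duality, $h(w)$ is the minimum of $\sum_a c(a)p(a)$ over lengths $p\ge0$, supported on the links, under which every route to each sink $t$ has length at least $w_t$. Take an optimal $p$ and regard each arc as a segment of that length. Consider the $q$ closed balls of radius $1$ about the sources. Let $p'(a)$ be the length of the part of $a$ covered by these balls.

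A route to $t$ begins at the centre of a ball, so its $p'$-length is at least $\min(w_t,1)$.

Now shorten the route as follows. Go from its source directly to the last point of the route in that source's ball, at a cost of at most $1$. Follow the route to its first point in a ball not yet used. Go through the centre of that ball to the last point of the route in it, at a cost of at most $2$. Continue in this way until $t$ is reached.

Each ball is used at most once. The portions of the route that were followed lie outside all the balls, apart from their endpoints. Hence $w_t$ is at most $2q-1$ plus the $(p-p')$-length of the route.

Thus $p'$ and $p-p'$ are dual feasible for $\min(w,1)$ and $(w-2q+1)^+$, respectively. This proves (3.1). ∎

A *lossy network* is a directed network with one commodity in which each arc has a gain $\gamma(a)\in(0,1]$. For an arc $a$ of a path $r$, let $\gamma_r(a)$ be the product of the gains of $a$ and of the later arcs of $r$. Delivering $f_r$ along $r$ uses capacity $f_r/\gamma_r(a)$ on $a$, and (2.1) is modified accordingly. The *loss* is at most $\kappa$ if $\gamma_r(a)\ge1/\kappa$ on every route.

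**Lemma 3.4.** *The sink region of a lossy network with loss at most $\kappa$ has exchange rate $\kappa$.*

**Proof.** The dual description of $h(w)$ is as in Lemma 3.3, with $\sum_{a\in r}p(a)/\gamma_r(a)$ as the length of $r$. Delete the nodes that cannot be reached from $S$. Take an optimal $p$, and let $\pi(u)$ be the least length of a path from $S$ to $u$. Then $\pi=0$ on $S$ and $\pi(t)\ge w_t$ on $T$. Deleting a cycle from a walk does not increase its length, so

$$\gamma(a)\pi(u')\le\pi(u)+p(a)\quad\text{for every arc }a=(u,u'). \tag{3.3}$$

Put $\pi'=\min(\pi,1)$ and $p'(a)=(\gamma(a)\pi'(u')-\pi'(u))^+$. If $\pi(u)\ge1$, then $p'(a)=0$. Otherwise $p'(a)\le p(a)$ and $\pi(u)+p'(a)\le1$.

Let $r$ be a route to $t$. By telescoping, its $p'$-length is at least $\pi'(t)\ge\min(w_t,1)$. Let $a=(u,u')$ be its last arc with $\pi(u)<1$. Applying (3.3) from $a$ onwards gives

$$w_t\le\frac{\pi(u)+p'(a)}{\gamma_r(a)}+\sum_{b\in r}\frac{p(b)-p'(b)}{\gamma_r(b)}. \tag{3.4}$$

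The first term is at most $\kappa$. So $p'$ and $p-p'$ again establish (3.1). ∎

**Lemma 3.5.** *If a region $P$ has exchange rate $D$, then $\beta(P)\le\alpha_D$.*

**Proof.**¹ Fix $w\ge0$ with largest component $W>0$, and write $V(s)=v(\{w\ge s\})$. Fix $\rho>1$ and $\sigma>0$, and put $s_j=\sigma\rho^{-j}$ for $j\ge0$. Choose $y^j\in P$, supported on $\{w\ge s_j\}$, with $|y^j|=V(s_j)$.

By (2.4) we can choose $z^0,z^1,\dots$ successively so that $0\le z^j\le y^j$, $z^0+\dots+z^j\in P$, and

$$V(s_j)\le|z^j|+D\sum_{i<j}|z^i|. \tag{3.5}$$

Multiply by $s_j$ and sum. Since $\sum_{j>i}s_j=s_i/(\rho-1)$ and $s_j|z^j|\le w\cdot z^j$, we obtain

$$\sum_{j\ge0}s_jV(s_j)\le\Big(1+\frac D{\rho-1}\Big)\sum_{j\ge0}s_j|z^j|\le\Big(1+\frac D{\rho-1}\Big)h(w). \tag{3.6}$$

Integrate with respect to $d\sigma/\sigma$ over $[W/\rho,W]$. The left side becomes $\int_0^WV(s)\,ds=\hat v(w)$, and the right side is multiplied by $\ln\rho$. Now take the infimum over $\xi=\rho-1$. ∎

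¹ Geometric weight classes with a random shift [7], nested classes [4] and widely spaced classes [8] have been used in a similar way in streaming algorithms for weighted packing problems.

## 4. Nearly optimal flows

A *lower level set* of a vector $y$ is a set $\{e:y_e\le\lambda\}$. In Megiddo's optimal flow, every lower level set $A$ receives its full value $v(A)$. His recursion for finding these sets needs $v$ to be submodular. We replace it by a fixed point argument.

**Lemma 4.1.** *Let $P$ and $P'$ be regions on $E$ such that $\hat v_P(w)\le h_{P'}(w)$ for all $w\ge0$. Then there is $y\in P'$ such that*

$$y(A)\ge v_P(A)\quad\text{for every lower level set }A\text{ of }y. \tag{4.1}$$

*Such a vector dominates every point of $P$.*

**Proof.** Let $A_1\subset\dots\subset A_m$ be a chain. For $\mu_1,\dots,\mu_m\ge0$, the vector $w=\sum_j\mu_j1_{A_j}$ has $\hat v_P(w)=\sum_j\mu_jv_P(A_j)$. The hypothesis gives

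$$\max_{z\in P'}\sum_j\mu_j\big(z(A_j)-v_P(A_j)\big)\ge0. \tag{4.2}$$

By the minimax theorem, a single $z\in P'$ satisfies $z(A_j)\ge v_P(A_j)$ for all $j$.

For $y\in P'$ define

$$\Phi(y)=\{z\in P':z(A)\ge v_P(A)\text{ for every lower level set }A\text{ of }y\}. \tag{4.3}$$

This set is convex, and it is nonempty because the lower level sets form a chain. If $y^i\to y$, then every lower level set of $y$ is a lower level set of $y^i$ for all large $i$. Hence $\Phi$ has a closed graph. Kakutani's theorem yields $y\in\Phi(y)$, which is (4.1).

Finally, let $x\in P$ and $A=\{y\le\lambda\}$. Then

$$M_\lambda(x)\le v_P(A)+\lambda|E\setminus A|\le y(A)+\lambda|E\setminus A|=M_\lambda(y). \tag{4.4}$$

∎

**Theorem 4.2.** *For every region $P$, the number $\beta(P)$ is the least $\alpha\ge1$ such that every replication of $P$ has an $\alpha$-optimal point.*

**Proof.** Replication does not change $\beta$. Indeed, $h$ and $\hat v$ in a replication equal the corresponding functions of $P$, evaluated at the largest weight among the copies of each element. Lemma 4.1, applied to a replication and its multiple by $\beta(P)$, gives a $\beta(P)$-optimal point.

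Conversely, suppose that every replication has an $\alpha$-optimal point. Fix $w\ge0$ and number the elements $1,\dots,n$ so that $w_1\ge\dots\ge w_n$. Put $A_j=\{1,\dots,j\}$. For a positive integer $N\ge v(E)$, define

$$n_e=N^{2(n-e)+2},\qquad\lambda_j=N^{-2(n-j)-1}. \tag{4.5}$$

Then $n_e\lambda_j\ge N$ for $e\le j$, and $n_e\lambda_j\le1/N$ for $e>j$.

Let $z$ be $\alpha$-optimal in this replication, and let $x\in P$ be its vector of totals. Divide a point attaining $v(A_j)$ equally among the copies. The result $z'$ has $M_{\lambda_j}(z')\ge v(A_j)$. Therefore

$$v(A_j)\le M_{\lambda_j}(\alpha z)\le\alpha x(A_j)+n/N. \tag{4.6}$$

Every nonempty set $\{w\ge s\}$ is one of the $A_j$. Integrating (4.6) over $0<s\le w_1$ gives

$$\hat v(w)\le\alpha\,w\cdot x+w_1n/N. \tag{4.7}$$

Since $w\cdot x\le h(w)$ and $N$ is arbitrarily large, $\beta(P)\le\alpha$. ∎

**Theorem 4.3.** *Every region with exchange rate $D$ has an $\alpha_D$-optimal point $x$. It can be chosen so that $x(A)\ge v(A)/\alpha_D$ for every lower level set $A$ of $x$.*

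**Proof.** By Lemma 3.5, Lemma 4.1 applies with $P'=\alpha_DP$. Take $x=y/\alpha_D$. ∎

The case $D=1$ contains the theorem of [18] for the sinks, and its extension to polymatroids [5, 9].

**Corollary 4.4.** (i) *A network of depth at most $D$ has an $\alpha_D$-sink-optimal flow and a $2\alpha_D$-optimal flow.*

(ii) *A network with $q$ single-source commodities has a $q$-sink-optimal flow. If it is undirected, it has an $\alpha_{2q-1}$-sink-optimal flow.*

(iii) *A lossy network with loss at most $\kappa$ has an $\alpha_\kappa$-sink-optimal flow.*

**Proof.** The factors $\alpha_D$, $\alpha_{2q-1}$ and $\alpha_\kappa$ follow from Theorem 4.3 and Section 3. For the factor $2\alpha_D$, average an $\alpha_D$-sink-optimal flow and an $\alpha_D$-source-optimal flow.

For the factor $q$, let $w^i$ be the restriction of $w$ to the sinks of the $i$th source. These sinks alone have a region with exchange rate $1$, by Lemma 3.3 or 3.4. Since $v$ is subadditive, $\hat v(w)\le\sum_i\hat v(w^i)\le\sum_ih(w^i)\le qh(w)$. Apply Theorem 4.2. ∎

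**Remark 4.5.** Once its existence is known, an $\alpha$-optimal point can be found by the method of [11]. First compute $L_k^*=\max_{x\in P}L_k(x)$ for each $k$. Then maximize $\delta\le1$ subject to $x\in P$ and $L_k(x)\ge\delta L_k^*$ for all $k$. By (2.2), for a sink region these are $|T|+1$ linear programs. They have polynomial size when the routes are listed, and also in cases (ii) and (iii), where arc variables can be used. The point so found need not have the additional property of level sets in Theorem 4.3.

When each sink has only one route, a direct method comes within a constant factor of $\alpha_D$.² For a link $a$ and rates $y$, let $\ell_a$ be the total rate through $a$ divided by $c(a)$. Sums over a route extend over its links.

**Theorem 4.6.** *Suppose that the depth is at most $D$ and that every sink $t$ has exactly one route $r_t$. Starting from zero, raise all the rates $y_t$ at unit speed, and stop raising $y_t$ when*

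$$\sum_{a\in r_t}2^{\ell_a}\ge8D. \tag{4.8}$$

*The final rates, divided by $\log_2(8D)$, form an $8\ln(8D)$-sink-optimal flow.*

**Proof.** A load $\ell_a$ grows only while $2^{\ell_a}<8D$, so the scaled rates are feasible. Put $C=8\ln2$. We show that $C$ times the final vector dominates every feasible vector of rates $u$.

Consider the process at time $\lambda$. Let $U$ be the set of sinks that have stopped, and let $G=T\setminus U$. Write $\ell_a=\ell_a^U+\ell_a^G$ accordingly, and put $x=\min(u,C\lambda)$. It suffices to prove

$$|x|\le Cy(U)+C\lambda|G|. \tag{4.9}$$

Give $a$ the price $p_a=2^{\ell_a}/(4D)$ if $\ell_a\ge2$, and the price zero otherwise. Let $\pi_t$ be the total price of $r_t$. Then $\pi_t\ge1$ on $U$ and $\pi_t<2$ on $G$. Hence $x_t\le x_t\pi_t$ on $U$, and $x_t\le x_t\pi_t+C\lambda(1-\pi_t/2)$ on $G$. Summing gives

$$|x|\le C\lambda|G|+\sum_ac(a)p_a\big(1-\tfrac C2\ell_a^G\big). \tag{4.10}$$

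Since $C\ge2$, a term of the last sum is positive only if $\ell_a\ge2$ and $\ell_a^U>\ell_a-1$. For such a link, integration over the times up to $\lambda$ gives

$$\int2^{\ell_a}\,d\ell_a^U\ge\frac{2^{\ell_a^U}-1}{\ln2}\ge\frac{2^{\ell_a-2}}{\ln2}=\frac{Dp_a}{\ln2}. \tag{4.11}$$

On the other hand, the stopping rule implies

$$\sum_ac(a)\int2^{\ell_a}\,d\ell_a^U=\sum_{t\in U}\int\sum_{a\in r_t}2^{\ell_a}\,dy_t\le8D\,y(U). \tag{4.12}$$

So the sum in (4.10) is at most $Cy(U)$, and (4.9) follows. ∎

² Exponential link costs come from [1]. They were applied to fairness in [3].

## 5. Lower bounds

By Theorem 4.2, a lower bound requires only a network and a weight vector for which $\hat v(w)/h(w)$ is large. We use the following result of Wang and Wang [23].

**Lemma 5.1.** *Let $D\ge2$ be an integer. Suppose that a probability distribution has a monotone density on $[\theta,\eta]$ and that its mean $m$ satisfies*

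$$\theta+(\eta-\theta)/D\le m\le\eta-(\eta-\theta)/D. \tag{5.1}$$

*Then there are random variables $X_1,\dots,X_D$, each with this distribution, such that $X_1+\dots+X_D=Dm$ almost surely.*

**Theorem 5.2.** *Let $D\ge2$ be an integer.*

(i) *For every $\alpha<\alpha_D$ there is a directed network of depth $D$ with no $\alpha$-sink-optimal flow. It can be chosen so that every sink has its own source and exactly one path from that source.*

(ii) *For every $\alpha<2\alpha_D$ there is a network of depth $D$ with no $\alpha$-optimal flow.*

**Proof.** Let $\xi$ be as in Lemma 2.6, with $\xi=0$ if $D=2$. Put $\theta=1/(\xi+D)$ and $\eta=(1+\xi)\theta$. That lemma gives

$$\eta+(D-1)\theta=1,\qquad\eta\ge\tfrac12,\qquad\frac1D\Big(\frac1\theta-\frac1\eta\Big)+\frac1\eta=\frac1{D\theta\eta}=\alpha_D. \tag{5.2}$$

Let $\mu$ be the measure $dp/p^2$ on $(0,\infty)$. For $D>2$, its normalized restriction to $[\theta,\eta]$ has mean $\eta\ln(1+\xi)/\xi$. By (2.5) this is $1/D$, which equals $\theta+(\eta-\theta)/D$. Lemma 5.1 provides $X_1,\dots,X_D$ with this distribution and with sum $1$.

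*The network.* Fix $0<\varepsilon<1/D$ and $B=\varepsilon(1+\varepsilon)^J>1$. Put $I_0=[0,\varepsilon]$ and $I_j=(\varepsilon(1+\varepsilon)^{j-1},\varepsilon(1+\varepsilon)^j]$ for $1\le j\le J$.

Take nodes $0,\dots,D$, with parallel arcs $a_{d,0},\dots,a_{d,J}$ from $d-1$ to $d$. The arc $a_{d,0}$ has infinite capacity and price zero. For $j\ge1$, the arc $a_{d,j}$ has capacity $\mu(I_j)/D$ and price $\varepsilon(1+\varepsilon)^j$.

Every path from $0$ to $D$ that contains a link is made into a route by attaching a source and a sink of its own, through arcs of infinite capacity. Let $w_r$ be the total price of route $r$. The sum of price times capacity over the links bounds $h(w)$, so

$$h(w)\le(1+\varepsilon)\int_\varepsilon^Bp\,d\mu(p)=(1+\varepsilon)\ln(B/\varepsilon). \tag{5.3}$$

*The characteristic function.* For $1\le s\le B$, define a measure on $[0,B]^D$ as the sum of two parts.

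- The first is the law of $(sX_1,\dots,sX_D)$, multiplied by $\mu([s\theta,s\eta])/D$. It is absent if $D=2$.
- The second is the image of $\mu$, restricted to $(s\eta,B]$, under $p\mapsto(p,p',\dots,p')$, where $p'=(s-p)^+/(D-1)$.

The measure is carried by tuples with sum at least $s$. By (5.2), its total mass is $\alpha_D/s-1/B$.

The sum of its $D$ marginals equals $\mu$ on $[s\theta,B]$. At a point $p'\in(0,s\theta)$, this sum has density $(D-1)^2/p^2$, where $p=s-(D-1)p'$. Since $p>s\eta\ge s/2$, we have $(D-1)p'\le p$, so the density is at most $1/p'^2$. After averaging over the cyclic shifts of the coordinates, each marginal is therefore at most $\mu/D$ on $(0,B]$.

Send the mass at $(p_1,\dots,p_D)$ along the arcs $a_{d,j}$ with $p_d\in I_j$. This is a feasible flow, and its routes have price at least $s-D\varepsilon\ge(1-D\varepsilon)s$. Consequently

$$\hat v(w)\ge(1-D\varepsilon)\int_1^B\Big(\frac{\alpha_D}s-\frac1B\Big)ds\ge(1-D\varepsilon)(\alpha_D\ln B-1). \tag{5.4}$$

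Let $B\to\infty$ and then $\varepsilon\to0$. The ratio of the bounds (5.4) and (5.3) tends to $\alpha_D$. Theorem 4.2 now gives the first assertion of (i).

*Unique paths.* Before replicating, let $\Gamma=(\mathbb Z/D\mathbb Z)^R$, with unit vectors $e_r$. For each arc $a=a_{d,j}$ and each $g\in\Gamma$, take a separate arc $(a,g)$ with the same capacity and price, all these arcs being node-disjoint. For each route $r$ with arcs $b_1,\dots,b_D$ and each $g$, join

$$(b_1,g),\ (b_2,g+e_r),\ \dots,\ (b_D,g+(D-1)e_r) \tag{5.5}$$

in this order by arcs of infinite capacity, and attach a source and a sink.

Any path between this source and sink uses $D-1$ joining arcs. Each adds a unit vector in $\Gamma$, and their sum must be $(D-1)e_r$. All of them therefore add $e_r$, and the path is (5.5). Flows lift by giving every copy of $r$ the amount $f_r$. Both (5.3) and (5.4) are multiplied by $|\Gamma|$, which completes (i).

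*Sources and sinks.* In the first network, replicate the routes as in (4.5), twice over. In the first family each copy has its own sink, and all share one source. In the second each copy has its own source, and all share one sink.

Let $x$ and $x'$ be the totals of the two families in an $\alpha$-optimal flow. The one extra sink adds at most $\lambda_j\le1/N$ to $M_{\lambda_j}$. So (4.7) holds for $x$ with $n+1$ in place of $n$, and by symmetry it holds for $x'$. Since $w\cdot(x+x')\le h(w)$, we get $2\hat v(w)\le\alpha h(w)+O(1/N)$. For $\alpha<2\alpha_D$, suitable $\varepsilon$, $B$ and $N$ make this impossible. ∎

**Theorem 5.3.** *A network with no $\alpha$-sink-optimal flow exists in each of the following classes:*

(i) *directed networks with $q$ single-source commodities, if $\alpha<q$;*

(ii) *undirected networks with $q$ single-source commodities, if $\alpha<\ln q-1$;*

(iii) *lossy networks with loss at most $\kappa$, if $\alpha<1+\ln\kappa$.*

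**Proof.** Each class is closed under replication of sinks, so it suffices to bound $\beta$ from below. All links below have capacity $1$.

(i) Arrange $n=N^q$ links in a directed path, with an arc of infinite capacity between consecutive links. For $1\le i\le q$, cut the path into blocks of $N^i$ links. Join the $i$th source to the beginning of each of these blocks. At the end of each attach a sink, assigned to that source, with weight $N^i$.

Every route to this sink contains its whole block, so $h(w)\le n$. The sinks of weight $N^i$ can receive $n/N^i$ together. Hence

$$\hat v(w)\ge\sum_{i=1}^q(N^i-N^{i-1})\frac n{N^i}=qn(1-1/N). \tag{5.6}$$

(ii) Take a path of $q$ links, with a source attached at the left end of each link. For each nonempty subpath attach a sink at its right end, assigned to the source at its left end. Its weight is the number of links of the subpath. Then $h(w)\le q$ and $\hat v(w)\ge\sum_{s=1}^q\lfloor q/s\rfloor\ge q(\ln q-1)$.

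(iii) Let one link of gain $1$ feed every sink $t$ through an arc of infinite capacity and gain $1/w_t$. The sink region is $\{x\ge0:w\cdot x\le1\}$, so $h(w)=1$. As the numbers $w_t$ fill the interval $[1,\kappa]$, the value $\hat v(w)$ tends to $\int_0^\kappa\min(1,1/s)\,ds=1+\ln\kappa$. ∎

## 6. Unsplittable flows

A flow is *unsplittable* if every sink is served along at most one route. The sink vectors of such flows need not form a convex set, so Theorem 4.3 does not apply directly. We use two known results.

(R) *If in every column of a real matrix $H$ the positive entries sum to at most $D$, and the negative entries sum to at least $-D$, then the components of any vector $z$ can be rounded up or down, in polynomial time, so that every component of $Hz$ increases by less than $D$* [12].

(L) *Suppose that finitely many events are determined by independent random variables. Suppose that each has probability at most $p$ and shares variables with at most $\Delta$ events, itself included. If $ep\Delta\le1$, then all the events can be avoided. Repeatedly resampling an event that occurs achieves this in an expected number of steps polynomial in the number of events* [19].

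**Theorem 6.1.** *Every network of depth at most $D$ has an unsplittable flow $f$ such that*

$$48(\lceil\alpha_D\rceil+2)\,T(f) \tag{6.1}$$

*dominates $T(f')$ for every unsplittable flow $f'$. If the routes are listed and the finite capacities are rational, $f$ can be found in expected polynomial time. No factor below $\alpha_D$ can be guaranteed.*

**Proof.**³ The last assertion follows from Theorem 5.2(i), where every flow is unsplittable; for $D=1$ it is trivial. Put $K=\lceil\alpha_D\rceil$.

*A fractional solution.* Let $b(r)$ be the least capacity on $r$, and let $R_t$ be the set of routes to $t$. Let $Q$ be the set of $g\in\mathbb R_+^R$ such that

$$\sum_{r\in R_t,\ b(r)\le b}g_r\le b\qquad(t\in T,\ b>0). \tag{6.2}$$

These constraints bound sums over a laminar family of sets, so $Q$ is a polymatroid. Every unsplittable flow lies in $\mathcal F\cap Q$. Let $P$ and $P'$ be the sets of sink vectors of $\mathcal F\cap Q$ and of $2K\mathcal F\cap2Q$, respectively.

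Given weights $w\ge0$ on the sinks, give each route the weight of its sink. By linear programming duality there are route weights $w^1,w^2\ge0$ such that

$$w^1+w^2\ge w,\qquad h_{P'}(w)=2Kh_{\mathcal F}(w^1)+2h_Q(w^2). \tag{6.3}$$

Since $\{w\ge s\}\subset\{2w^1\ge s\}\cup\{2w^2\ge s\}$, Lemma 3.5 gives

$$\hat v_P(w)\le\hat v_{\mathcal F}(2w^1)+\hat v_Q(2w^2)\le h_{P'}(w). \tag{6.4}$$

By Lemma 4.1, some $g\in2K\mathcal F\cap2Q$ has a sink vector $y$ that dominates every point of $P$. Such a $g$ can be computed as in Remark 4.5.

Ignore the sinks with $y_t=0$, and put $d_t=y_t/4$. Since $g\in2Q$, the routes in $R_t$ with $b(r)\le d_t$ carry at most $y_t/2$. Discard them, and normalize $g$ on the remaining routes to a probability distribution $z$ on $R_t$. Write $d_r=d_t$ for $r\in R_t$. Then every remaining route has $d_r\le b(r)$, and

$$\sum_{r\ni a}d_rz_r\le Kc(a)\quad\text{for every link }a. \tag{6.5}$$

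*Rounding.* For each link, list the remaining routes through it in nonincreasing order of $d_r$. Cut the list into consecutive groups whose $z$-mass lies in $[K,K+1)$, except that the last group may be lighter. Each route belongs to at most $D$ groups. Put $\nu=K+2$.

Apply (R) to $Dz$, using a row of ones for each group and a row of entries $-D$ for each set $R_t$. We obtain integers $m_r\ge0$ whose sum is at most $D\nu$ on each group and at least $D$ on each $R_t$. Decrease them so that the latter sums equal $D$.

Let each sink choose a route independently, with probabilities $m_r/D$. The number of chosen routes in a group is a sum of independent indicators with mean at most $\nu$. The probability that it reaches $6\nu$ is at most

$$\nu^{6\nu}/(6\nu)!\le(e/6)^{6\nu}\le e^{-4\nu}. \tag{6.6}$$

This event depends on at most $D\nu$ sinks, and each sink affects at most $D^2$ groups. By Lemma 2.6, $e^\nu\ge D$. Also $e^\nu\ge e\nu$. Thus $e\cdot e^{-4\nu}\cdot D^3\nu\le1$, and (L) gives a choice with fewer than $6\nu$ routes in every group.

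In the first group of a link $a$, every $d_r$ is at most $c(a)$. In a later group, every $d_r$ is at most $1/K$ times the sum of $d_{r'}z_{r'}$ over the preceding group. By (6.5), sending $d_t$ along the route chosen by each sink loads $a$ with at most $12\nu c(a)$. The rates $d_t/(12\nu)=y_t/(48\nu)$ therefore define the required flow. ∎

³ The rounding step combines the grouping by size of [20] with the use of (R) and the local lemma for short paths, as in [16].
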